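\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\sA}{\mathsf A}
\newcommand{\sC}{\mathsf C}
\newcommand{\sP}{\mathsf P}
\newcommand{\sT}{\mathsf T}
\newcommand{\tr}{\operatorname{tr}}

\title{\textbf{Thermal matrix models of free non-chiral gauge theories:\\ One-cut universality and absence of multi-criticality}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The thermal partition function of a free quiver gauge theory is a double-trace unitary matrix integral, whose large $N$ action is not convex above the Hagedorn temperature. We minimize this action for connected non-chiral quivers, with no truncation and no ansatz. For arbitrary bosonic and fermionic matter, we prove that every dominant eigenvalue density has at most one gap and is never multi-critical. If there is a single gauge group, or if the adjoint and bifundamental matter is bosonic, we obtain the full phase structure. Apart from the Hagedorn transition there is at most one transition for each gauge group, it is exactly of third order, and the free energy is analytic everywhere else. For the theories in this class that have no flavours and have a Hagedorn point, we also determine the entropy at energies of order $N^2$. This covers free $\cN=4$ super Yang--Mills theory and the invariants of $k\ge2$ matrices.
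\end{abstract}

\section{Introduction and summary}

The gauge invariant states of a free gauge theory on a compact space are counted by a unitary matrix integral of a plethystic exponential \cite{Sundborg,AMMPV}. Integrals of the same type give the Hilbert series of the invariants of several matrices and of quivers \cite{RWZ}. Their potential is of double-trace type, and their large $N$ limit is the basic model of deconfinement in the AdS/CFT correspondence.

Below the Hagedorn temperature the large $N$ action is convex. The confined phase and the first-order transition that ends it were found by Sundborg and by Aharony, Marsano, Minwalla, Papadodimas and Van Raamsdonk \cite{Sundborg,AMMPV}. The states at the Hagedorn temperature have since been described by partial deconfinement and by dominant Young diagrams \cite{HJPW,BY,SW}. Saddle-point computations also give third-order transitions of Gross--Witten--Wadia (GWW) type \cite{GW,Wadia} in the presence of flavours \cite{Schnitzer} or of unequal ranks \cite{CMSY}.

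Above the Hagedorn temperature convexity is lost. The usual procedure is to assume a symmetric one-cut density and to solve for it near the transition, at high temperature, or after discarding the higher traces. To our knowledge, it has not been shown that such a solution is the global minimum at every temperature, that it is unique, or that no further transition occurs. Even the symmetry is not automatic, since minimizers of attractive-repulsive energies can break it \cite{Shu}.

Kimura and Zahabi \cite{KZ} approached these models through their single-trace counterpart, the generalized GWW model. Using random partitions, they obtained a singularity $-(\beta-\beta_c)^3/12\alpha_2$ of the free energy, where $\beta$ and $\alpha_2$ are linear in the couplings. When $\alpha_2$ is tuned to zero, it is replaced by a multi-critical singularity of order $2(p+1)/p$ with $p>2$; see also \cite{PS,BBW}. They applied this to gauge theories as a toy model. They left open the exact double-trace model, its quiver generalization, and the role of multi-criticality in the Hagedorn transition.

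Here we address these questions for thermal partition functions and Hilbert series of non-chiral quivers. The gauge dynamics itself forces $\alpha_2>0$, so that multi-critical dynamics never occurs. For one gauge group and for bosonic quivers, the $p=2$ law of \cite{KZ}, taken with self-consistent couplings, describes every transition other than the Hagedorn transition.

\subsection*{Summary}

The gauge group is $\prod_{a=1}^K\mathrm U(N_a)$, with $N_a/N\to\kappa_a>0$. Let $z^B_{ab}(q)$ and $z^F_{ab}(q)$ be the sums of $q^E$ over the bosonic and fermionic letters in the representation $(N_a,\bar N_b)$. We also allow flavours, namely $N$ copies of fundamental and of antifundamental letters, both counted by $z^{B}_{a0},z^F_{a0}$. We assume the following throughout.
\begin{itemize}
\item There is at least one letter. The energies $E$ are positive, finitely many lie below any bound, and the sums converge for $0<q<1$.
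\item The quiver is \emph{non-chiral}: $z^B_{ab}=z^B_{ba}$ and $z^F_{ab}=z^F_{ba}$ for $a,b\ge1$.
\item The graph that the letters define on the nodes $1,\dots,K$ is connected.
\end{itemize}
Except in Theorem~\ref{t3}, the letters may carry arbitrary positive real multiplicities. With $f_{ab}(n)=z^B_{ab}(q^n)+(-1)^{n-1}z^F_{ab}(q^n)$, the partition function is
\begin{equation}\label{index}
\cI_N(q)=\int\prod_a dU_a\,\exp\sum_{n\ge1}\frac1n\Big[\sum_{a,b\ge1}f_{ab}(n)\tr U_a^n\tr U_b^{-n}+N\sum_af_{a0}(n)(\tr U_a^n+\tr U_a^{-n})\Big].
\end{equation}
The free energy $\cF(q)=\lim N^{-2}\log\cI_N(q)$ equals $-\min S$, where
\begin{equation}\label{action}
S(\rho)=\sum_{n\ge1}\frac1n\Big[\sum_a|\hat\rho_a(n)|^2-\sum_{a,b\ge1}f_{ab}(n)\hat\rho_a(n)\overline{\hat\rho_b(n)}-2\sum_af_{a0}(n)\operatorname{Re}\hat\rho_a(n)\Big].
\end{equation}
Here $\rho_a$ is a positive measure of mass $\kappa_a$ on the circle and $\hat\rho_a(n)=\int e^{-in\theta}d\rho_a$. Densities are taken with respect to $d\theta/2\pi$ on $[-\pi,\pi]$.

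Let $\lambda(q)$ be the largest eigenvalue of the matrix $f(1)=(f_{ab}(1))_{a,b\ge1}$. The Hagedorn point $q_H$ is the solution of $\lambda(q)=1$, and we put $q_H=1$ if there is none. Set
\[
J=(0,1)\quad\text{if there are flavours},\qquad J=(q_H,1)\quad\text{otherwise}.
\]
Without flavours, $\cF=0$ below and at the Hagedorn point, so $J$ is the range to be studied.

\begin{theorem}\label{t1}
Let $q\in J$. Every minimizer of $S$, after a common rotation if there are no flavours, consists of even densities that are non-increasing on $[0,\pi]$ and have the form
\begin{equation}\label{shape}
\rho_a(\theta)=(\kappa_a-\beta_a)_++\cos\frac\theta2\int_{\sin^2(\theta/2)<s<s_a}\frac{H_a'(s)\,ds}{\sqrt{s-\sin^2(\theta/2)}}.
\end{equation}
Here $H_a$ is real-analytic on $[0,1]$, with $H_a(0)=0$ and $H_a'>0$ on the closed interval, and
\[
\beta_a=H_a(1),\qquad s_a=\max\{s\in[0,1]:H_a(s)\le\kappa_a\}.
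\]
In particular $\alpha_a:=H_a'(1)/2$ is positive, and each node is of one of three types:
\begin{itemize}
\item \emph{ungapped}, $\beta_a<\kappa_a$: the density is strictly positive;
\item \emph{critical}, $\beta_a=\kappa_a$: its only zero is at $\pi$, where $\rho_a(\theta)\sim\alpha_a(\pi-\theta)^2$;
\item \emph{gapped}, $\beta_a>\kappa_a$: it is positive on one open arc, vanishes outside it, and vanishes exactly as a square root at both ends.
\end{itemize}
\end{theorem}

The numbers $\beta_a$ and $\alpha_a$ are the parameters $\beta$ and $\alpha_2$ of \cite{KZ} for the mean field at the node $a$; see \eqref{param}. The next two results need the following hypothesis.
\begin{quote}
(U) Either $K=1$, or all adjoint and bifundamental letters are bosons.
\end{quote}
The flavours may have either statistics.

\begin{theorem}\label{t2}
Assume {\rm(U)}. For $q\in J$ the minimizer is unique, up to the common rotation if there are no flavours. Each $\beta_a(q)$ is $C^1$ on $J$. The equation $\beta_a(q)=\kappa_a$ has at most one solution $q_a\in J$, and $\beta_a'(q_a)>0$. The free energy is real-analytic on $J$ away from the points $q_a$. Near such a point $q_c$,
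\begin{equation}\label{cubic}
\cF(q)=\cF_c(q)-\sum_{a:\,q_a=q_c}\frac{(\beta_a(q)-\kappa_a)_+^3}{12\,\alpha_a(q_c)}+O(|q-q_c|^4),
\end{equation}
with $\cF_c$ analytic. At $q_c$ the function $\cF$ is $C^2$ and $\cF'''$ has a non-zero jump. If $K=1$ and there are no flavours, then $\cF$ is real-analytic on all of $J$.
\end{theorem}

Now suppose that there are no flavours and that $q_H<1$. Let $v$ be the positive unit eigenvector of $f(1)$ at $q_H$. Put $R_H=\min_a\kappa_a/(2v_a)$, and let $Y$ be the set of nodes attaining the minimum. Define
\[
\varepsilon_H=q_H\lambda'(q_H)R_H^2,\qquad \varepsilon(q)=q\cF'(q),\qquad \varepsilon_\infty=\sup_{q\in J}\varepsilon(q).
\]

\begin{theorem}\label{t3}
Assume {\rm(U)}, no flavours and $q_H<1$. Let $\Omega_N(E)$ be the number of gauge invariant states of energy at most $E$. For $0<\varepsilon<\varepsilon_\infty$,
\begin{equation}\label{entropy}
\lim_{N\to\infty}N^{-2}\log\Omega_N(\varepsilon N^2)=\Sigma(\varepsilon):=\inf_{0<q<1}\big(\cF(q)-\varepsilon\log q\big).
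\end{equation}
For $\varepsilon\le\varepsilon_H$ we have $\Sigma(\varepsilon)=-\varepsilon\log q_H$. As $\Delta=\varepsilon/\varepsilon_H-1$ decreases to zero,
\begin{equation}\label{micro}
\Sigma(\varepsilon)=-\varepsilon\log q_H-\frac{\Delta^3}{48}\sum_{a\in Y}\kappa_a^2+O(\Delta^4).
\end{equation}
On $(\varepsilon_H,\varepsilon_\infty)$ we have $\Sigma''<0$, and $\Sigma$ is real-analytic away from the energies $\varepsilon(q_a)$.
\end{theorem}

The proofs have two main ingredients. The first is a reflection inequality that holds at saddle points. It combines polarization \cite{BT} with Kato's inequality \cite{Kato}. The second is the decomposition of a density into equilibrium measures of arcs, which goes back, on the line, to Buyarov and Rakhmanov \cite{BR}. It turns the double-trace saddle-point equation into an equation of the form $g=\min(\sA g+h,\kappa)$, with an explicit linear operator $\sA$.

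Section~\ref{s2} derives the saddle-point equation, and Section~\ref{s3} develops the operator formalism. Theorems~\ref{t1} and \ref{t2} are proved in Sections~\ref{s4} and \ref{s5}. Section~\ref{s6} contains the proof of Theorem~\ref{t3} and the examples.

\section{Gauge theory partition functions and matrix models}\label{s2}

\subsection{Large $N$ action}

Let $I(\mu)=\sum_{n\ge1}|\hat\mu(n)|^2/n$ be the logarithmic energy. The empirical eigenvalue measure of a Haar unitary matrix of size $N$ satisfies a large deviation principle with speed $N^2$ and good rate function $I$ \cite{HP}. The couplings $f_{ab}(n)$ decay geometrically in $n$, locally uniformly for $q$ in a complex neighbourhood of $(0,1)$. For a non-chiral quiver, the exponent in \eqref{index} is therefore $N^2$ times a real, weakly continuous function of the empirical measures. Varadhan's lemma gives $\cF=-\min S$. By lower semicontinuity the minimum is attained, and weak limits of minimizers as $q\to q_0$ are minimizers at $q_0$.

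If $f(1)\ne0$, the Perron--Frobenius theorem shows that $\lambda(q)$ is simple, with a positive unit eigenvector $v(q)$, and that $\lambda'(q)>0$. In every case
\begin{equation}\label{norm}
\|f(n)\|\le\lambda(q^n).
\end{equation}
Thus $S$ is strictly convex for $q<q_H$. Without flavours, $S\ge0$ for $q\le q_H$, while the densities $\kappa_a+2Rv_a(q)\cos\theta$ have action $(1-\lambda)R^2$. So in that case no minimizer is uniform for $q\in J$.

\subsection{Saddle-point equation}

Write $P_x(\theta)=(1-x^2)/(1-2x\cos\theta+x^2)$ for the Poisson kernel, and put
\[
A_{ab}(\theta)=2\sum_{n\ge1}f_{ab}(n)\cos n\theta,\qquad \sigma_a=\kappa_a+A_{a0}+\sum_{b\ge1}A_{ab}*\rho_b .
\]
We call the real-analytic function $\sigma_a$ the mean field. A letter with $x=q^E$ contributes $P_x-1$ to $A_{ab}$ if it is a boson, and $1-P_{-x}$ if it is a fermion. Hence
\begin{equation}\label{mono}
\text{every non-zero }A_{ab}\text{ is a function of }\cos\theta\text{ with positive derivative on }[-1,1].
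\end{equation}
Let $G$ be convolution with $-2\log|1-e^{i\theta}|$. It annihilates constants and multiplies the other Fourier modes by $1/|n|$. Let $\Lambda$ be the Fourier multiplier $|n|$.

For a minimizer, varying $\rho_a$ towards any positive measure $\mu$ of mass $\kappa_a$ and finite energy gives
\begin{equation}\label{vi}
\int G(\rho_a-\sigma_a)\,d(\mu-\rho_a)\ge0 .
\end{equation}

\begin{lemma}\label{l1}
A minimizer has bounded densities. There are functions $u_a$ in the Sobolev space $W^{1,2}$ such that, almost everywhere,
\begin{equation}\label{EL}
\rho_a=\sigma_a+\Lambda u_a,\qquad u_a\ge0,\qquad\rho_au_a=0 .
\end{equation}
\end{lemma}

\begin{proof}
Put $u_a=G(\rho_a-\sigma_a)-c_a$, with $c_a$ chosen so that $\int u_a\,d\rho_a=0$. In \eqref{vi}, take for $\mu$ normalized restrictions of Lebesgue measure and of $\rho_a$. This gives $u_a\ge0$ almost everywhere for both measures, and hence $u_a=0$ almost everywhere for $\rho_a$.

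The function $P_x*u_a$ is non-negative and converges pointwise to $u_a$ as $x\uparrow1$. It satisfies $x\partial_x(P_x*u_a)=P_x*(\rho_a-\sigma_a)$. At a zero of $u_a$ we must therefore have $\liminf_{x\uparrow1}P_x*\rho_a\le\sigma_a$. By Fatou's theorem, $P_x*\rho_a$ tends to $+\infty$ almost everywhere for the singular part of $\rho_a$, and to the density Lebesgue almost everywhere. So there is no singular part, and $\rho_a\le\max\sigma_a$. Finally, $\Lambda u_a=\rho_a-\sigma_a$ lies in $L^2$.
\end{proof}

\section{Operator formalism in double-trace models}\label{s3}

\subsection{Arc measures and profiles}

For $0<s\le1$, the equilibrium measure of the arc $\Gamma_s=\{\sin^2(\theta/2)\le s\}$ has density
\[
\omega_s(\theta)=\frac{\cos(\theta/2)}{\sqrt{s-\sin^2(\theta/2)}}\quad\text{on }\Gamma_s.
\]
The arc has capacity $\sqrt s$, so that
\begin{equation}\label{cap}
G\omega_s\le\log(1/s),\quad\text{with equality on }\Gamma_s .
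\end{equation}
Let $L_n$ be the Legendre polynomials. For $n\ge1$ define
\[
w_n(s)=\tfrac12(L_{n-1}+L_n)(1-2s),\qquad e_n(s)=(L_{n-1}-L_n)(1-2s).
\]
We use the following classical facts \cite[Ch.~IV]{Szego}. The two Mehler--Dirichlet formulas give, for $s=\sin^2(\vartheta/2)$,
\begin{equation}\label{MD}
w_n(s)=\hat\omega_s(n)=\frac1\pi\int_\vartheta^\pi\frac{\sin n\theta\,\cos(\theta/2)}{\sqrt{\sin^2(\theta/2)-s}}\,d\theta .
\end{equation}
The Legendre recurrences give
\begin{equation}\label{rec}
2s\,w_n'=-n\,e_n,\qquad(1-s)\,e_n'=2n\,w_n .
\end{equation}
Moreover $e_n(s)/2s$ is the Jacobi polynomial $P^{(1,0)}_{n-1}(1-2s)$; in particular $e_1=2s$. The functions $\sqrt n\,e_n$ form an orthonormal basis for the inner product $\langle g,\chi\rangle=\int_0^1g\chi\,ds/(2s)$.

A \emph{profile} is a function $g$ of bounded variation on $[0,1]$ that is Lipschitz near $0$ and has $g(0)=0$. It defines the even measure $\rho[g]=\int\omega_s\,dg(s)$. Since $w_n(1)=0$, equations \eqref{MD} and \eqref{rec} show that the Fourier coefficients of this measure are
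\[
\hat g(n):=\int w_n\,dg=n\langle g,e_n\rangle .
\]
Thus $g=\sum\hat g(n)e_n$ and $\|g\|^2=I(\rho[g])$.

Conversely, an even real-analytic function $\sigma$ has the profile $H=\sum\hat\sigma(n)e_n$. It is analytic near $[0,1]$, and $\sigma-\rho[H]$ is constant. By \eqref{MD} and \eqref{rec},
\begin{equation}\label{abel}
(1-s)H'(s)=\frac1\pi\int_\vartheta^\pi\frac{-\sigma'(\theta)\cos(\theta/2)}{\sqrt{\sin^2(\theta/2)-s}}\,d\theta .
\end{equation}
In terms of the single-trace couplings $t_n=\hat\sigma(n)/n$, we have
\begin{equation}\label{param}
H(1)=2\sum_n(-1)^{n-1}n\,t_n,\qquad\tfrac12H'(1)=\sum_n(-1)^{n-1}n^3t_n .
\end{equation}
These are the parameters $\beta$ and $\alpha_2$ of \cite{KZ}, up to the substitution $t_n\to(-1)^{n-1}t_n$ that transposes partitions.

Define operators $\sA_{ab}$ and profiles $h_a$ by
\[
\sA_{ab}\,e_n=f_{ab}(n)e_n,\qquad h_a=\sum_nf_{a0}(n)e_n .
\]
The operator $\sA_{ab}$ represents convolution with $A_{ab}$. Its kernel with respect to $ds'/(2s')$ is the analytic function $\sA_{ab}(s,s')=\sum_nnf_{ab}(n)e_n(s)e_n(s')$. If each $\rho_a$ equals $\rho[g_a]$ plus a constant, the action becomes, in vector notation,
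\begin{equation}\label{Sg}
S(g)=\|g\|^2-\langle g,\sA g\rangle-2\langle h,g\rangle .
\end{equation}
The profile of the mean field is then $H=\sA g+h$, and the gradient of $S$ is $2(g-H)$.

\subsection{Unimodal densities}

Call a function \emph{unimodal} if it is even and non-increasing on $[0,\pi]$. Call an even analytic function $\sigma$ \emph{strictly unimodal} if $-\sigma'\ge c\sin\theta$ on $[0,\pi]$ for some $c>0$. By \eqref{mono}, every non-zero $A_{ab}$ is strictly unimodal. Below, $c$ and $C$ denote positive constants.

\begin{lemma}\label{l2}
\begin{enumerate}
\item[(a)] If $\rho$ is bounded, unimodal and non-constant, and $A_{ab}\ne0$, then $A_{ab}*\rho$ is strictly unimodal.
\item[(b)] The profile $H$ of an analytic unimodal function has $H'\ge0$. If the function is strictly unimodal, then $H'>0$ on $[0,1]$.
\item[(c)] For $H$ as in {\rm(b)} and $0<s_*<1$, the profile $H(\min(s,s_*))$ has a bounded unimodal density.
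\end{enumerate}
\end{lemma}

\begin{proof}
(a) Up to a constant, $\rho$ is a positive mixture of indicators of intervals $[-l,l]$ with $0<l<\pi$. By \eqref{mono},
\[
-2\pi(A_{ab}*1_{[-l,l]})'(\theta)=A_{ab}(\theta-l)-A_{ab}(\theta+l)\ge c\sin l\,\sin\theta .
\]
(b) Apply \eqref{abel} to $\sigma$, and in the strict case to $\sigma-c\cos\theta$, whose profile is $H-cs$.

(c) The density is bounded and non-negative, and it vanishes off $\Gamma_{s_*}$. On $\Gamma_{s_*}$ it equals $\rho[H]-\int_{s_*}^1H'(s)\omega_s\,ds$. Each $\omega_s$ in this integral is non-decreasing in $|\theta|$ there.
\end{proof}

\subsection{Single letters}

Let $\sP_xe_n=x^ne_n$. The generating function of the Legendre polynomials gives
\begin{equation}\label{phi}
\phi_x(s):=\sum_nx^ne_n(s)=1-\Big(1+\frac{4xs}{(1-x)^2}\Big)^{-1/2},\qquad -1<x<1 .
\end{equation}
This is less than $1$ and increases with $x$. Since $n\langle1,e_n\rangle=1$, we have $\sP_x1=\phi_x$. A bosonic flavour contributes $\phi_x$ to $h_a$, and a fermionic flavour contributes $-\phi_{-x}$. With a dot denoting $\partial_q$, it follows that
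\begin{equation}\label{exc}
\sP_x1\le1,\qquad0\le\sP_xh\le h,\qquad\dot h\ge0\qquad(0<x<1).
\end{equation}

Bailey's formula \cite{Bailey} expresses the Poisson kernel of the Jacobi polynomials through an Appell series $F_4$, whose terms are non-negative and whose first term is $1$. For the parameters $(1,0)$ it yields
\begin{equation}\label{bailey}
\sum_nn\,x^ne_n(s)e_n(s')\ge\frac{4x(1-x)}{(1+x)^3}\,ss'\qquad(0<x<1,\ \ 0\le s,s'\le1).
\end{equation}
So $\sP_x$, which is the contribution of a bosonic letter to $\sA_{ab}$, has a positive kernel.

\section{Absence of multi-critical dynamics}\label{s4}

In this Section the matter content is arbitrary, $q\in J$, and $\rho$ is any minimizer.

\subsection{Reflection inequality}

Fix an angle $\gamma$, with $-\pi<\gamma<0$ if there are flavours. The odd part of a function $\psi$ about $\gamma$ is $\frac12(\psi(\gamma+\theta)-\psi(\gamma-\theta))$. We identify odd functions with their restrictions to $0<\theta<\pi$. Signs and absolute values refer to these restrictions, and $(\cdot,\cdot)$ is the inner product of $L^2((0,\pi),d\theta/2\pi)$.

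On odd functions, convolution with an even function $k$ has the kernel $k(\theta-\theta')-k(\theta+\theta')$. This kernel is strictly positive for $G$, for $P_x$ with $0<x<1$, and for every non-zero $A_{ab}$, because all of these are strictly increasing functions of $\cos\theta$.

Let $m_a,y_a,\xi_a,j_a$ be the odd parts of $\rho_a,u_a,\sigma_a,A_{a0}$. Our choice of $\gamma$ gives $j_a>0$ if $a$ carries flavours, and otherwise $j_a=0$. Write $(Am)_a=\sum_{b\ge1}A_{ab}*m_b$. Then \eqref{EL} implies
\begin{equation}\label{odd}
m_a=\xi_a+\Lambda y_a,\qquad\xi_a=(Am)_a+j_a,\qquad m_ay_a\le0 .
\end{equation}

\begin{lemma}\label{l3}
Either all $m_a$ and $j_a$ vanish, or all $m_a$ are non-zero and have one common constant sign. If there are flavours, this sign is positive.
\end{lemma}

\begin{proof}
\emph{Step 1: Kato's inequality.} By \eqref{odd} there is a function $\varsigma$ with values $\pm1$ such that $\varsigma m_a=|m_a|$ and $\varsigma y_a=-|y_a|$. Positivity of $P_x$ on odd functions gives
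\[
|y_a|-P_x*|y_a|\le-\varsigma\,(y_a-P_x*y_a).
\]
Both $y_a$ and the odd extension of $|y_a|$ lie in $W^{1,2}$. We may therefore divide by $1-x$ and let $x\uparrow1$ in $L^2$. The result is $\Lambda|y_a|\le-\varsigma\Lambda y_a$, and so
\begin{equation}\label{kato}
|m_a|+\Lambda|y_a|\le|\xi_a| .
\end{equation}
If $\xi_a\ge0$, this reads $|m_a|-m_a+\Lambda(|y_a|+y_a)\le0$. Testing against $\sin\theta=\Lambda\sin\theta$ gives $m_a\ge0$. In the same way, $\xi_a\le0$ implies $m_a\le0$.

\emph{Step 2: polarization.} Define $\rho^*$ by placing the larger of the two values $\rho_a(\gamma\pm\theta)$ at $\gamma+\theta$ and the smaller at $\gamma-\theta$. It is admissible and has the same even part as $\rho$. Its odd part is $|m|$. The action is the sum of a functional of the even part and of
\[
Q(m)=\sum_a\big(Gm_a,\ m_a-(Am)_a-2j_a\big).
\]
Pairing \eqref{kato} with $G|m_a|\ge0$ and using \eqref{odd}, we get
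\[
\big(G|m_a|,|m_a|-|\xi_a|\big)\le-(|m_a|,|y_a|)=(m_a,y_a)=(Gm_a,m_a-\xi_a).
\]
Consequently
\begin{equation}\label{polar}
S(\rho)-S(\rho^*)\ge\sum_a\Big[\big(G|m_a|,\ (A|m|)_a+j_a-|\xi_a|\big)+\big(|m_a|-m_a,\ Gj_a\big)\Big].
\end{equation}
Every term on the right is non-negative. Since $\rho$ is a minimizer, they all vanish, and $\rho^*$ is also a minimizer.

\emph{Step 3: propagation along the quiver.} Suppose that $m_a=0$ but $\xi_a^*=(A|m|)_a+j_a\ne0$. Equation \eqref{odd} for $\rho^*$ gives $y_a^*=-G\xi_a^*<0$. Hence $u_a^*(\gamma-\theta)>0$ and $\rho_a^*(\gamma-\theta)=0$ for $0<\theta<\pi$. As $m_a=0$, this forces $\rho_a^*=0$, which is impossible. So $m_a=0$ implies $j_a=0$ and $m_b=0$ for every neighbour $b$ of $a$. By connectedness, either the first alternative holds or no $m_a$ is zero.

In the latter case $G|m_a|>0$, and \eqref{polar} gives $|\xi_a|=(A|m|)_a+j_a$. The kernels are strictly positive, so $\xi_a$, $j_a$ and the $m_b$ of all neighbours of $a$ share one constant sign. By Step 1, $m_a$ has this sign too. Connectedness finishes the proof.
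\end{proof}

\subsection{One-cut solution: Proof of Theorem~\ref{t1}}

Suppose first that there are no flavours. Since $\rho$ is not uniform, $m\ne0$ for some $\gamma$. Lemma~\ref{l3} then gives $\hat\rho_1(1)\ne0$, and we rotate so that $\hat\rho_1(1)>0$. For $-\pi<\gamma<0$ we now have
\[
2(m_1,\sin)=-\hat\rho_1(1)\sin\gamma>0 .
\]

Thus, with or without flavours, every $m_a$ is non-zero and non-negative for every $\gamma\in(-\pi,0)$. Letting $\gamma$ tend to $0$ and to $-\pi$ shows that $\rho_a$ is even. The inequalities $\rho_a(\gamma+\theta)\ge\rho_a(\gamma-\theta)$ show that it is non-decreasing on $(-\pi,0)$. So $\rho_a$ is unimodal and non-constant. By Lemma~\ref{l2}, the mean field $\sigma_a$ is strictly unimodal, and its profile $H_a$ satisfies $H_a'>0$ on $[0,1]$.

Put $g_a=\min(H_a,\kappa_a)$ and $\mu_a=\rho[g_a]+(\kappa_a-\beta_a)_+$. This is a positive measure of mass $\kappa_a$, supported on $\Gamma_{s_a}$. Up to a constant,
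\[
\sigma_a-\mu_a=\int_{s_a}^1H_a'(s)\,\omega_s\,ds .
\]
By \eqref{cap}, $G(\mu_a-\sigma_a)$ attains its minimum at every point of $\Gamma_{s_a}$. Hence
\[
\int G(\mu_a-\sigma_a)\,d(\rho_a-\mu_a)\ge0 .
\]
Adding \eqref{vi} with $\mu=\mu_a$ gives $I(\rho_a-\mu_a)\le0$, so $\rho_a=\mu_a$. This is \eqref{shape}, and the three types of behaviour follow from it because $H_a'>0$. \qed

\medskip
We have also obtained the saddle-point equation in its final form,
\begin{equation}\label{fix}
g_a=\min(H_a,\kappa_a),\qquad H=\sA g+h .
\end{equation}
From now on, minimizers are normalized by $\hat\rho_1(1)>0$, and Theorem~\ref{t1} applies to them with no further rotation.

\section{Critical dynamics}\label{s5}

In this Section we assume (U) and prove Theorem~\ref{t2}. We first note that
\begin{equation}\label{gap}
\text{if }q\in J\text{ and }q\ge q_H,\text{ then every minimizer has a gapped node.}
\end{equation}
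Indeed, otherwise $g=H$, and the first Fourier coefficient of \eqref{fix} gives
\[
(1-\lambda(q))\,v(q)\cdot\hat g(1)=v(q)\cdot\hat h(1).
\]
Here $\hat g_a(1)>0$. With flavours the right side is positive and the left side is not. Without flavours the right side is zero and the left side is negative.

\subsection{Uniqueness and stability}

The linearization of \eqref{fix} at a minimizer is the operator $(\sT\eta)_a=\sum_b\sA_{ab}(\eta_b1_{[0,s_b]})$.

\begin{lemma}\label{l4}
For $q\in J$ the normalized minimizer is unique, and $\eta=\sT\eta$ has no non-zero solution among analytic profiles.
\end{lemma}

For $q<q_H$ both statements follow from \eqref{norm}, since $S$ is strictly convex and $\|\sT\|<1$. For $q\ge q_H$ we treat the two cases of (U) separately.

\subsubsection*{Bosonic quivers}

Let $K\ge2$ and $q\in J$. By \eqref{bailey}, if $\sA_{ab}\ne0$ and $D\ge0$ is not almost everywhere zero, then $\sA_{ab}D\ge cs$. We use Krasnosel'skii's argument for sublinear maps \cite{Kras} to prove a comparison principle. For a minimizer $g$ and a continuous $\tilde g$ with $0\le\tilde g_a\le Cs$,
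\begin{equation}\label{comp}
\tilde g\le\min(\sA\tilde g+h,\kappa)\quad\Longrightarrow\quad\tilde g\le g .
\end{equation}
Since $cs\le g_a\le Cs$, there is a least $\tau$ with $\tilde g\le\tau g$. Suppose that $\tau>1$. Then $D=\tau g-\tilde g\ge0$ satisfies
\[
D_a\ge\min\big((\sA D)_a+(\tau-1)h_a,\ (\tau-1)\kappa_a\big).
\]
By \eqref{gap}, some node has flavours or is gapped. At that node $D_a\ne0$, in the gapped case because $D_a\ge(\tau-1)\kappa_a$ on $[s_a,1]$. The displayed inequality then spreads the bound $D_a\ge cs$ to every node. This contradicts the minimality of $\tau$ and proves \eqref{comp}. Applying \eqref{comp} to two minimizers, in both orders, gives uniqueness.

Next, $r=H-\sT H$ has components $r_a=h_a+\sum_b\kappa_b\sA_{ab}1_{(s_b,1]}\ge0$, and $r_a\ge cs$ at some node. By connectedness,
\[
H-\sT^KH=\sum_{j<K}\sT^jr\ge cH .
\]
So the positive operator $\sT^K$ is a strict contraction for the norm $\max_a\sup|\eta_a|/H_a$. In particular $1-\sT$ is invertible, with the positive inverse $\sum_j\sT^j$.

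\subsubsection*{One gauge group}

Let $K=1$ and $q\ge q_H$, and drop the node index. With fermions the kernel of $\sA$ need not be positive. We work instead with the differentiated equation, an idea used for aggregation-diffusion models in \cite{BDF}. Fix a minimizer. By \eqref{gap}, its endpoint $s_*$ is less than $1$.

We first construct a continuous profile $\zeta$, constant on $[s_*,1]$ and $C^1$ on $[0,s_*]$, such that on $[0,s_*]$
\begin{equation}\label{zeta}
\zeta'>0,\qquad(1-s)(\zeta-\sA\zeta)'=\text{const}.
\end{equation}
Without flavours take $\zeta=g$. With flavours, put $\sC\eta(s)=\eta(\min(s,s_*))$ and $\ell(s)=-\log(1-s)$. Write $\eta\preceq\tilde\eta$ if $\rho[\tilde\eta-\eta]$ is unimodal. By Lemma~\ref{l2}, $\sA\sC$ preserves this order on analytic profiles. Since $A_{10}$ is strictly unimodal,
\[
\sA\sC H=H-h\preceq(1-c)H\quad\text{for some }0<c<1.
\]
On $\Gamma_{s_*}$ the density of $\sC\ell$ is $2\operatorname{artanh}\big(\sqrt{s_*-\sin^2(\theta/2)}/\cos(\theta/2)\big)$, which is unimodal. Hence $0\preceq\sA\sC\ell\preceq CH$, and
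\[
0\preceq(\sA\sC)^j\ell\preceq C(1-c)^{j-1}H\qquad(j\ge1).
\]
By Lemma~\ref{l2}(b) the same inequalities hold pointwise between the derivatives. So $\zeta=\sC\sum_{j\ge0}(\sA\sC)^j\ell$ converges in $C^1[0,s_*]$. On that interval $\zeta'\ge1$ and $\zeta=\sA\zeta+\ell$, which gives \eqref{zeta}.

Now let $\chi$ be any profile vanishing on $(s_*,1]$. By \eqref{rec}, both $\int(1-s)(\sA\chi)'d\zeta$ and $\int(1-s)(\sA\zeta)'d\chi$ are equal to $2\sum nf(n)\hat\chi(n)\hat\zeta(n)$. Since $\int d\chi=0$, equation \eqref{zeta} gives
\begin{equation}\label{wr}
\int_0^{s_*}(1-s)\,\zeta'\,(\sA\chi)'\,ds=\int_{[0,s_*]}(1-s)\,\zeta'\,d\chi .
\end{equation}

Suppose that $\eta=\sT\eta$, and take $\chi=\eta1_{[0,s_*]}$, so that $\sA\chi=\eta$. The two sides of \eqref{wr} differ only by the contribution of the jump of $\chi$ at $s_*$. Hence $\eta(s_*)=0$. By \eqref{Sg},
\[
S(g+\tau\chi)-S(g)=2\tau\langle g-H,\chi\rangle+\tau^2\langle\chi-\sA\chi,\chi\rangle=0 .
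\]
If $\eta\ne0$, then $\eta'$ takes a negative value on $[0,s_*]$. So there is a largest $\tau>0$ with $H'+\tau\eta'\ge0$ on that interval. For this $\tau$, the measure $\rho[g+\tau\chi]$ is positive, has mass $\kappa$, and has a positive first Fourier coefficient. It is therefore a normalized minimizer. Its mean field has the profile $H+\tau\eta$, whose derivative vanishes somewhere. This contradicts Theorem~\ref{t1}, so $\eta=0$.

Finally, let $g,\tilde g$ be two normalized minimizers, labelled so that $\tilde s_*\le s_*$. For $\chi=g-\tilde g$, identity \eqref{wr} reduces to
\[
\int_{\tilde s_*}^{s_*}(1-s)\,\zeta'\tilde H'\,ds=0 .
\]
The integrand is positive, so $\tilde s_*=s_*$. Then $\eta=H-\tilde H$ solves $\eta=\sT\eta$ and must vanish. This completes the proof of Lemma~\ref{l4}. \qed

\subsection{Analyticity and the third-order law}

Fix $q_0\in J$. Let $\mathcal B$ be the Banach space of $K$-tuples of bounded holomorphic functions that vanish at $0$, defined inside a thin ellipse with foci $0$ and $1$. Because $f(n)$ decays geometrically, we can choose the ellipse so that $h(s)$ and $\sA(s,s')/s'$ are holomorphic on a larger ellipse, and holomorphic in $q$ near $q_0$. Then $\sT$ is compact on $\mathcal B$, and $1-\sT$ is invertible by Lemma~\ref{l4}. By uniqueness the minimizer depends weakly continuously on $q$, so $q\mapsto H(q)\in\mathcal B$ is continuous.

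Let $X_0$ be the set of nodes that are gapped at $q_0$, and let $X$ be any subset of the nodes that are critical at $q_0$. For $b\in X_0\cup X$ and $H$ near $H(q_0)$, the equation $H_b(s)=\kappa_b$ has a simple root $s_b(H)$ near $s_b$, which depends holomorphically on $H$. At a critical node this uses $\alpha_b>0$. Consider the holomorphic equation
\begin{equation}\label{branch}
H_a=h_a+(\sA H)_a-\sum_{b\in X_0\cup X}\int_{s_b(H)}^1\sA_{ab}(\cdot,s')\,(H_b(s')-\kappa_b)\,\frac{ds'}{2s'} .
\end{equation}
For every $X$ it is solved by $H(q_0)$ at $q_0$, and its linearization there is $1-\sT$. The implicit function theorem gives a unique local holomorphic solution $H^X(q)$, which is real for real $q$. All these branches have the same derivative at $q_0$, determined by
\begin{equation}\label{dot}
(1-\sT)\dot H=\dot\sA g+\dot h .
\end{equation}

For real $q$ near $q_0$, equation \eqref{fix} coincides with \eqref{branch} when $X$ consists of the critical nodes that are gapped at $q$. So $H(q)$ always lies on one of finitely many branches. Two distinct branches differ throughout a punctured neighbourhood of $q_0$. By continuity, $H(q)$ follows a single branch on each side of $q_0$. It follows that $H$ is $C^1$, and that $\cF=-S(g)$ is the restriction of an analytic function on each side. If no node is critical, there is only one branch, and $\cF$ is analytic at $q_0$.

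In general, let $g^\circ_a=\min(H_a^\emptyset,\kappa_a)$ for $a\in X_0$, and $g_a^\circ=H_a^\emptyset$ otherwise. Then $H^\emptyset=\sA g^\circ+h$, and $\cF_c=-S(g^\circ)$ is analytic. With $\delta=|q-q_0|$, we have $H-H^\emptyset=O(\delta^2)$ in $\mathcal B$. Put $d_a=(H_a-\kappa_a)_+$ at the critical nodes and $d_a=0$ elsewhere. Then $d$ is of size $O(\delta)$ and is supported within $O(\delta)$ of $s=1$. Moreover $\chi=g-g^\circ=-d+O(\delta^2s)$. By \eqref{Sg},
\[
S(g)-S(g^\circ)=2\langle g^\circ-H^\emptyset,\chi\rangle+\|\chi\|^2-\langle\chi,\sA\chi\rangle .
\]
The first term comes only from the nodes of $X_0$, and only from the interval between the endpoints of $g_a$ and $g^\circ_a$. The length of this interval and both factors on it are $O(\delta^2)$. The last term is $O(\delta^4)$, because $\int|\chi|\,ds=O(\delta^2)$. Therefore
\[
\cF_c-\cF=\|d\|^2+O(\delta^4)=\sum_{a\ \rm critical}\frac{(\beta_a(q)-\kappa_a)_+^3}{6H_a'(1)}+O(\delta^4).
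\]
This is \eqref{cubic}. Together with the one-sided analyticity, it shows that $\cF$ is $C^2$ and that
\begin{equation}\label{jump}
\cF'''(q_0+)-\cF'''(q_0-)=-\sum_{a\ \rm critical}\frac{|\beta_a'(q_0)|^3}{2\alpha_a(q_0)} .
\end{equation}

\subsection{Gap dynamics}

It remains to show that each node is critical at most once, and that $\beta_a'>0$ there.

Consider first a bosonic quiver with $K\ge2$. By \eqref{exc}, \eqref{bailey} and \eqref{fix},
\[
0\le\sP_xg\le\min(\sA\sP_xg+h,\ \kappa).
\]
So \eqref{comp} gives $\sP_xg\le g$. Applying $\sP_{x'}$ gives $\sP_{xx'}g\le\sP_{x'}g$, which means that $\sP_xg$ is non-decreasing in $x$. Hence $\dot\sA g\ge0$. Each component of $\dot\sA g$ is analytic and has a positive first Fourier coefficient, so it does not vanish on any interval. Now \eqref{dot} gives
\[
\dot H=\sum_j\sT^j(\dot\sA g+\dot h)\ge\sT\dot\sA g>0\quad\text{on }(0,1].
\]
Thus $\beta_a'>0$ throughout $J$.

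Now let $K=1$. By \eqref{gap}, a critical point in $J$ requires flavours and $q<q_H$. At such a point $H$ coincides with the untruncated solution $H^\circ=\sum_j\sA^jh$, which is defined for all $q<q_H$. By \eqref{dot} their $q$-derivatives coincide there too. The Fourier coefficients of $H^\circ$ are $\sum_jf_{11}(n)^jf_{10}(n)$. They form a positive combination of sequences $x^n$ and $(-1)^{n-1}x^n$, where each $x$ is a positive power of $q$. By \eqref{phi}, $H^\circ(1)$ is the same combination of the functions $2x/(1+x)$ and $2x/(1-x)$. It therefore has a positive derivative on $(0,q_H)$ and equals $\kappa$ at most once.

In both cases the jump \eqref{jump} is non-zero at every critical point. This completes the proof of Theorem~\ref{t2}. \qed

\section{Hagedorn transition and state counting: Examples}\label{s6}

In the first two parts of this Section we prove Theorem~\ref{t3}, under its hypotheses.

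\subsection{Vicinity of the Hagedorn point}

At $q_H$, by \eqref{norm}, the unimodal minimizers are $\kappa_a+2Rv_a\cos\theta$ with $0\le R\le R_H$. Their mean fields have the profiles $2Rv_as$. As $q\downarrow q_H$, every limit point of the minimizers is of this form, and \eqref{gap} forces $R=R_H$. So $H_a\to2R_Hv_as$ uniformly.

Put $d=H-g\ge0$ and $D=\sum_a\int_0^1d_a\,ds$. Then $D>0$ and $D\to0$. For $q$ close to $q_H$, the function $d_a$ vanishes unless $a\in Y$, and it is supported in $s\ge\frac12$. Since $|e_n|\le2$,
\[
(f(n)-1)\,\hat g(n)=\hat d(n)=O(nD).
\]
By \eqref{norm}, $\hat g(n)=O(nD)$ for $n\ge2$. Since $\lambda$ is simple, $\hat g(1)=Rv(q)+O(D)$, where $R=v(q)\cdot\hat g(1)$ satisfies
\begin{equation}\label{bif}
(\lambda(q)-1)R=\sum_av_a(q)\int_0^1d_a\,ds .
\end{equation}
In particular $q-q_H=O(D)$.

Write $R=R_H(1+t)$, so that $t\to0$. For $a\in Y$ we have $H_a=\kappa_a(1+t)s+O(D)$. Thus $\int d_a\,ds$ lies between the two values $\kappa_a(t\pm CD)_+^2/(2+2t)$. The upper bound gives $t\ge c\sqrt D$, and then
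\[
\int_0^1d_a\,ds=\tfrac12\kappa_at^2+O(t^3).
\]
Inserting this and $v_a=\kappa_a/(2R_H)$ into \eqref{bif}, we find
\begin{equation}\label{qt}
\log\frac q{q_H}=\frac{t^2}{4\varepsilon_H}\sum_{a\in Y}\kappa_a^2+O(t^3).
\end{equation}

If $g$ is frozen at its value at one point of $J$, the function $q\mapsto-S(g)$ touches the $C^2$ function $\cF$ from below at that point. Therefore
\begin{equation}\label{heat}
\varepsilon(q)=q\langle g,\dot\sA g\rangle,\qquad q\,\varepsilon'(q)\ge\big\langle g,\big((q\partial_q)^2\sA\big)g\big\rangle=\frac12\sum_a\int_0^1(1-s)(\tilde\sA g)_a'\,dg_a>0 .
\end{equation}
Here $\tilde\sA$ is obtained from $\sA$ by weighting each letter with $E^2$. The last equality uses \eqref{rec}, and the positivity is Lemma~\ref{l2}. The first formula gives
\[
\varepsilon(q)=q_H\lambda'(q_H)R^2+O(D)=\varepsilon_H(1+2t)+O(t^2).
\]

So $\varepsilon(q)$ is an increasing $C^1$ diffeomorphism from $J$ onto $(\varepsilon_H,\varepsilon_\infty)$, analytic away from the $q_a$. The Legendre transform $\Sigma$ equals $-\varepsilon\log q_H$ up to $\varepsilon_H$, and beyond it $\Sigma'(\varepsilon(q))=-\log q$. This proves the last assertion of Theorem~\ref{t3}. Since $\Delta=2t+O(t^2)$, equation \eqref{qt} becomes
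\[
\Sigma'(\varepsilon)=-\log q_H-\frac{\Delta^2}{16\,\varepsilon_H}\sum_{a\in Y}\kappa_a^2+O(\Delta^3),
\]
and integration gives \eqref{micro}.

\subsection{Counting of states}

It remains to prove the limit \eqref{entropy}. The upper bound follows from $\Omega_N(E)\le q^{-E}\cI_N(q)$.

For the lower bound, let $q\in J$ and $\delta>0$. Since $\cF$ is differentiable at $q$, the exponential Chebyshev inequality applies to the canonical ensemble. It shows that, for large $N$, the states with $|E/N^2-\varepsilon(q)|\le\delta$ carry at least half of $\cI_N(q)$. Hence
\[
\Omega_N\big((\varepsilon(q)+\delta)N^2\big)\ge\tfrac12\,\cI_N(q)\,q^{-(\varepsilon(q)-\delta)N^2}.
\]
Letting $N\to\infty$, then $\delta\to0$, and then $\varepsilon(q)\uparrow\varepsilon$ proves \eqref{entropy} for $\varepsilon_H<\varepsilon<\varepsilon_\infty$.

For $\varepsilon\le\varepsilon_H$ we reduce the ranks, as the picture of partial deconfinement suggests \cite{HJPW}. Let $V_a=\mathbb C^{N_a}$. By Schur--Weyl duality, each energy level of the Fock space is a sum of products $\bigotimes_aS_{\nu_a}V_a\otimes(S_{\nu'_a}V_a)^*$ of Schur functors, with multiplicities that do not depend on the ranks. Such a product contains one singlet if $\nu_a=\nu_a'$ and $\nu_a$ has at most $N_a$ rows for every $a$. Otherwise it contains none. So $\Omega_N$ is non-decreasing in the ranks.

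Take $\varepsilon'\in(\varepsilon_H,\varepsilon_\infty)$ and multiply the ranks by $\sqrt{\varepsilon/\varepsilon'}$, rounding down. The case already proved gives
\[
\liminf N^{-2}\log\Omega_N(\varepsilon N^2)\ge\frac{\varepsilon}{\varepsilon'}\,\Sigma(\varepsilon').
\]
As $\varepsilon'\downarrow\varepsilon_H$, the right side tends to $-\varepsilon\log q_H$. This completes the proof of Theorem~\ref{t3}. \qed

\subsection{Generalized clover quiver}

Take $K=1$, $\kappa_1=1$ and $z^B=kq$ with $k\ge2$. Then $\cI_N=\sum_nd_N(n)q^n$, where $d_N(n)$ is the dimension of the space of degree $n$ polynomial invariants of $k$ matrices of size $N$ under simultaneous conjugation. Here $q_H=1/k$ and $\varepsilon_H=1/4$.

The trial measure $\omega_s$ gives $\liminf_{q\uparrow1}\cF\ge\frac12(k-1)\log(1/s)$ for every $s$, so $\varepsilon_\infty=\infty$. Multiplication by the trace of one of the matrices is injective, so $\Omega_N(n)/(n+1)\le d_N(n)\le\Omega_N(n)$. Hence, for every $\varepsilon>0$,
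\[
d_N(\lfloor\varepsilon N^2\rfloor)=\exp\big(N^2\Sigma(\varepsilon)+o(N^2)\big).
\]
The function $\Sigma$ has exactly one singularity on $(0,\infty)$. It equals $\varepsilon\log k$ up to $\varepsilon=1/4$, the threshold predicted in \cite{AMMPV,BY}. Beyond that point it is analytic, and it starts as $\varepsilon\log k-(4\varepsilon-1)^3/48$.

\subsection{$\cN=4$ super Yang--Mills theory and its orbifolds}

The thermal letters of the free theory on the unit three-sphere are \cite{Sundborg,AMMPV}
\[
z^B=\frac{6q+12q^2-2q^3}{(1-q)^3},\qquad z^F=\frac{16q^{3/2}}{(1-q)^3}.
\]
These give $q_H=7-4\sqrt3$ and $q_H\lambda'(q_H)=3/2$. By Theorem~\ref{t2}, the Hagedorn transition is the only phase transition of the theory at any temperature. By Theorem~\ref{t3}, the entropy at order $N^2$ leaves the Hagedorn line at $E=3N^2/8$.

The $\cN=2$ cyclic quiver with gauge group $\mathrm U(N)^K$, $K\ge2$, does not satisfy (U), but it reduces to this case. At zero chemical potentials its couplings \cite{LO} satisfy $\sum_bf_{ab}=f^{\cN=4}$. Therefore
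\[
S(\rho)=\sum_aS^{\cN=4}(\rho_a)+\sum_{a<b}\sum_n\frac{f_{ab}(n)}n\,|\hat\rho_a(n)-\hat\rho_b(n)|^2 .
\]
For adjacent nodes, $f_{ab}(n)$ is a positive multiple of $(q^n+q^{2n}\pm2q^{3n/2})/(1-q^n)^3$, which is positive. So in a minimizer all the $\rho_a$ are equal and minimize $S^{\cN=4}$, and $\cF=K\cF^{\cN=4}$. Larsen and Obers \cite{LO} raised the question of multiple solutions in the high temperature phase of this theory. For global minimizers at zero chemical potentials, there is only one up to rotation.

\section{Discussion and future research}

The absence of multi-critical dynamics comes from one property, \eqref{mono}, which bosons and thermal fermions share. It survives the self-consistency of the double-trace model and keeps $\alpha_2$ positive. The multi-critical points of \cite{KZ} can therefore be reached only outside the class studied here. Three questions remain open.
\begin{itemize}
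\item For quivers with several nodes and with adjoint or bifundamental fermions, Theorem~\ref{t1} holds. We have not proved uniqueness above $q_H$ for them, except in the orbifold example, so further first-order transitions are not excluded.
\item Chiral quivers and complex fugacities give a complex action. Indices with an insertion of $(-1)^F$ can violate \eqref{mono}. Our results do not apply to these cases, and in particular not to the superconformal index.
\item All our statements concern the leading order $N^2$. The stability in Lemma~\ref{l4} and the square-root edges in Theorem~\ref{t1} are natural starting points for a genus expansion, and for a Tracy--Widom cross-over at the points $q_a$.
\end{itemize}

\end{document}
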